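# Approximate Maximum Principle under Exact Endpoint Constraints: The Arithmetic of Finite Control Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximate Maximum Principle (AMP) for finite-difference control problems can fail when equality constraints are imposed exactly. We study when it holds, and what replaces it, for strongly accessible real-analytic systems in $\mathbb R^n$ with finitely many control values and a prescribed terminal state, which may depend on the mesh. To the system and the one-step scheme we attach an *arithmetic dimension* $\rho\in\{n,n+1,\dots,\infty\}$. It is finite for the Euler scheme of every triangular polynomial system. If $\rho<\infty$, the AMP holds outside $O(\log N)$ of the $N$ mesh points, for Lipschitz objectives and inequality constraints, once the $n$ equality constraints are given $\rho$ multipliers. For all but countably many horizons no smaller number suffices. For these horizons the usual AMP holds if and only if $\rho=n$, which forces the Lie brackets of the system to generate a graded lattice. For the Euler scheme of a controllable linear system we settle every horizon: the least number of multipliers is a Kalman rank over $\mathbb Q$ if the system matrix is nilpotent, and is infinite otherwise.

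**Mathematics Subject Classification.** 49K15, 49M25, 93B05, 93C55, 20F18.

**Keywords and phrases.** Discrete approximations, maximum principle, equality constraints, finite control sets, nilpotent groups.

## 1. Introduction

The Pontryagin Maximum Principle needs no convexity, and it treats each equality constraint by one Lagrange multiplier. We ask what remains of this after time is discretized in the problem

$$(P)\quad\begin{cases}\text{minimize }\varphi_0(y(T))\ \text{ subject to}\\ \dot x=f(x,u,t),\quad x(0)=x_0\in\mathbb R^n,\\ \dot y=g(x,y,u,t),\quad y(0)=y_0,\quad u(t)\in U,\\ \varphi_i(y(T))\le0,\ \ i=1,\dots,l,\qquad x(T)=x^*,\end{cases}$$

where $U$ is finite. With $h=T/N$ and $t_k=kh$, the discrete approximations are

$$(P_N)\quad\begin{cases}\text{minimize }\varphi_0(y_N)\ \text{ subject to}\\ x_{k+1}=x_k+h\,\phi(x_k,u_k,t_k,h),\\ y_{k+1}=y_k+h\,g(x_k,y_k,u_k,t_k),\quad u_k\in U,\\ \varphi_i(y_N)\le0,\ \ i=1,\dots,l,\qquad x_N=x_N^*.\end{cases}$$

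The Euler scheme is the case $\phi=f$. Only finitely many states are reachable in $N$ steps, so we allow the target $x_N^*$ to depend on $N$.

Optimal controls of $(P_N)$ need not maximize the Hamiltonian. The *Approximate Maximum Principle* asserts that they do so up to an error tending to zero. It was proved for smooth unconstrained problems by Gabasov and Kirillova [8], for constrained problems by Mordukhovich [12], and for classes of nonsmooth problems by Mordukhovich and Shvartsman [14, 15]; see also [13, Section 6.4]. These results relax equality constraints by a tolerance much larger than $h$. Example 5.1 of [15] shows that the tolerance cannot simply be dropped. There $\dot x\in\{0,\sqrt2,-1\}$ and $x(0)=x(1)=0$, and the only feasible discrete control violates the AMP.

Our starting point is that the discrete constraint in this example also imposes its Galois conjugate, in which $\sqrt2$ is replaced by $-\sqrt2$. If the conjugate constraint receives its own multiplier, the maximum condition is restored.

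The main goal of this paper is to find all such hidden constraints for strongly accessible analytic systems. They come from irrational relations between velocities, from relations between Lie brackets of different lengths, and from the truncation error of the scheme. Together with the visible constraints they are counted by one invariant $\rho$. When $\rho<\infty$ we prove an AMP with $\rho$ multipliers. Outside a countable set of horizons we prove that fewer never suffice. For these horizons, a maximum principle with finitely many multipliers exists exactly when the discrete reachable sets grow polynomially in $N$, and the system is then nilpotent. This resembles Gromov's theorem on groups of polynomial growth [9], which we do not use.

Arithmetic properties of reachable sets under finite control sets were studied for a fixed step by Chitour and Piccoli [5] and by Bicchi, Marigo and Piccoli [1], who found lattice structures for chained systems. Bourdin and Trélat [2, 3] treat exact terminal constraints for sampled controls under convexity assumptions. The passage from a lattice in a nilpotent group to a graded continuous system is due to Pansu [17]; see also [4]. From [12, 15] we take integer combinations of needle variations and the evaluation of subgradients at a limiting point.

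Section 2 collects preliminaries, and Section 3 states and discusses the results. Section 4 proves the AMP through a series of lemmas. Section 5 proves the converse statements. Section 6 treats linear systems and gives examples.

## 2. Preliminaries

Let $f_a=\partial_t+f(\cdot,a,\cdot)$, $a\in U$, be the vector fields of the system on $\mathbb R^{1+n}$, and let $o=(0,x_0)$. We identify $\mathbb R^n$ with the subspace $t=0$, and use the same notation for other systems. Our standing assumptions are the following.

* **(H1)** $U$ is finite. For each $u$, $f$ is real-analytic, and $\phi$ is real-analytic near $\{h=0\}$ with $\phi|_{h=0}=f$.
* **(H2)** The system is *strongly accessible*: the fields $f_a$ and their iterated brackets span $\mathbb R^{1+n}$ at $o$.
* **(H3)** $g$ and its derivative in $(x,y)$ are continuous, and the $\varphi_i$ are locally Lipschitz.

For every system considered, the relaxed trajectories are assumed to exist and be uniformly bounded on $[0,T]$. Assumption (H1) covers Runge–Kutta schemes and *exact sampling*, in which a step is the time-$h$ flow of $f_a$.

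We write $\partial\varphi$ for Clarke's subdifferential and $\varphi^\circ(y;\cdot)$ for the generalized directional derivative, which is its support function [6].

**Relaxed controls and needles.** A relaxed control is a measurable family of probability weights $\alpha(t)=(\alpha_a(t))_{a\in U}$. These form a compact metrizable space in the weak* topology, in which piecewise constant ordinary controls are dense. A discrete control is a *word* $w$ of $N$ letters from $U$, viewed also as a piecewise constant control. Its terminal states are $x(w)$ and $y(w)$. We put $R_N=\{x(w):w\in U^N\}$.

By Gronwall's lemma, if $w_N\to\alpha$, then the discrete trajectories and their transition matrices converge uniformly to those of $\alpha$. For a system with fields $Z_a$ and relaxed trajectory $z$, let $J(t)$ be the transition matrix from $t$ to $T$. The *needle vectors* are

$$v(t,a,b)=J(t)(Z_b-Z_a)(z(t)).$$

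Changing a letter $a$ of $w_N$ to $b$ at time $t_k$ changes the terminal state by

$$h\,v(t_k,a,b)+o(h),\tag{2.1}$$

uniformly in $k$. We call $\alpha$ *nonsingular* if its needle vectors span the subspace $t=0$.

**Krener's theorem** [10, 18]. If a family of fields has full Lie rank $d$ at a point, then some composition of $d$ of their flows has rank $d$, as a function of the durations, at arbitrarily small positive durations.

For analytic systems the Lie rank is constant along relaxed trajectories. Differences of consecutive partial derivatives in Krener's theorem are linear combinations of needle vectors. Hence, for a strongly accessible analytic system, any trajectory can be continued over any short interval by a control with *all weights positive* whose needle vectors from that interval already span the subspace $t=0$.

**Free groups** [11]. Let $F$ be the free group on $U$, with lower central series $F_1=F$, $F_{j+1}=[F_j,F]$. Let $F^0$ be the subgroup of *balanced* elements, those with exponent sum zero. The group $F_j/F_{j+1}$ is the group of integer Lie polynomials of degree $j$ in generators $X_a$. For a Lie polynomial $X$, let $f_X$ be the corresponding combination of brackets of the $f_a$.

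The steps $\Phi_a(t,x)=(t+h,\,x+h\phi(x,a,t,h))$ are locally invertible for small $h$. Each $\gamma\in F$ therefore defines a map $\Phi_\gamma$, with letters applied from left to right. If $\gamma\in F_j$ has class $X$, the standard commutator formula gives

$$\Phi_\gamma=\mathrm{id}+h^jf_X+O(h^{j+1}).\tag{2.2}$$

**Mal'cev theory** [7, Chapter 5]. The group $\Gamma=F/F_{s+1}$ embeds by $a\mapsto\exp X_a$ as a lattice in the free nilpotent Lie group $G$ of step $s$. Its Lie algebra is graded, $\mathfrak g=V_1\oplus\dots\oplus V_s$, with dilations $\delta_h|_{V_j}=h^j$. Put $\mathfrak g_j=V_j\oplus\dots\oplus V_s$. Then $\Gamma\cap\exp\mathfrak g_j$ is the image of $F_j$.

For a subgroup $\Lambda\subset\Gamma$, the span $\mathfrak k$ of $\log\Lambda$ is a rational subalgebra, and every rational element of $\mathfrak k$ has a positive multiple in $\log\Lambda$. The dimension of $\mathfrak k$ is the Hirsch length of $\Lambda$, that is, the sum of the ranks of the quotients in a subnormal series with abelian quotients.

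## 3. The main results and discussions

A *multiplier system* of dimension $m$ is a strongly accessible analytic system $\dot z=Z(z,u,t)$, $z(0)=z_0\in\mathbb R^m$. Accessibility excludes multipliers for which the maximum condition holds for every control. Put

$$H=\langle p^x,f\rangle+\langle p^y,g\rangle+\langle p^z,Z\rangle.$$

Given an optimal control $\bar u_N=(\bar u_{N,k})$ of $(P_N)$, let $\bar\chi_k=(\bar x_k,\bar y_k,\bar z_k)$, where $\bar z$ is the Euler trajectory of $Z$. The adjoint system is

$$p_k=p_{k+1}+h\nabla_\chi H(\bar\chi_k,p_{k+1},\bar u_{N,k},t_k).$$

**Definition 3.1.** The *AMP holds with $Z$* at the horizon $T$ if the following is true for all $g,y_0,\varphi_i$, all targets, and all sequences of optimal controls with $N\to\infty$. There are a subsequence with $y(\bar u_N)\to\bar y$, subgradients $\xi_i\in\partial\varphi_i(\bar y)$, and multipliers $(\lambda_0,\dots,\lambda_l,\mu)\ne0$, $\mu\in\mathbb R^m$, satisfying:

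* the *sign and complementary slackness conditions* $\lambda_i\ge0$ for $i\ge0$, and $\lambda_i\varphi_i(\bar y)=0$ for $i\ge1$;
* the *transversality condition* $p_N=(0,\,-\sum_i\lambda_i\xi_i,\ \mu)$;
* for every $\varepsilon>0$, the *approximate maximum condition*
$$H(\bar\chi_k,p_{k+1},\bar u_{N,k},t_k)\ge\max_{a\in U}H(\bar\chi_k,p_{k+1},a,t_k)-\varepsilon\tag{3.1}$$
for all but $o(N)$ indices $k$.

The *logarithmic AMP* has $O(\log N)$ in place of $o(N)$. The *usual AMP* is the case $Z=f$, $z_0=x_0$, in which $p^x+p^z$ is the ordinary adjoint variable of $x$.

We prove the positive results in the logarithmic form and the negative results for the weaker form.

To define the invariant, let $d_\gamma(h)=\Phi_\gamma(o)-o$ for $\gamma\in F^0$. Since $d_{\gamma\gamma'}=d_\gamma+d_{\gamma'}+O(h|d_\gamma|)$, the sets

$$\Lambda_j=\{\gamma\in F^0:\ d_\gamma(h)=O(h^{j+1})\},\qquad j\ge0,$$

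are subgroups, with $\Lambda_0=F^0$. The coefficient of $h^j$ is a homomorphism $\Lambda_{j-1}\to\mathbb R^n$ with kernel $\Lambda_j$. Call its image $D_j$. By (2.2) we have $F_{j+1}\subset\Lambda_j$, so $D_j$ is a subquotient of a finitely generated nilpotent group and is finitely generated. The **arithmetic dimension** is

$$\rho=\sum_{j\ge1}\operatorname{rank}_{\mathbb Z}D_j.$$

It does not depend on $T$. For instance, $D_1$ is generated by the differences of the initial velocities.

If each component $f_i$ is a polynomial in $(t,x_1,\dots,x_{i-1})$, then $\rho<\infty$ for the Euler scheme, whatever the real coefficients are. Indeed, induction on $i$ shows that all $d_\gamma$ are polynomials of bounded degree.

**Theorem 3.2 (AMP under exact constraints).** *Assume* (H1)–(H3) *and $\rho<\infty$. There is a polynomial multiplier system of dimension $\rho$, independent of $T$, with which the logarithmic AMP holds at every horizon. If $\rho=n$, the usual logarithmic AMP holds at every horizon.*

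We call this system the *arithmetic hull*. It is constructed in Section 4.

For large $N$, the terminal state of a word of length $N$ is an analytic function of the step on $[0,T/N]$. Call $T$ *exceptional* if, for some $N$, two such functions agree at $T/N$ without being identical. There are only countably many exceptional horizons. For the Euler scheme of a polynomial system, they are algebraic over the field generated by the coefficients and $x_0$.

**Theorem 3.3 (all multipliers are needed).** *Assume* (H1)–(H3), *and let $T$ be nonexceptional. Then:*

1. *The AMP fails with every multiplier system of dimension less than $\rho$.*
2. *The usual AMP holds if and only if $\rho=n$.*
3. *The AMP holds with some multiplier system if and only if $\rho<\infty$, and if and only if $\#R_N$ is bounded by a polynomial in $N$.*

Let $B_j\subset\mathbb R^{1+n}$ be the additive group generated by the values at $o$ of the brackets of length exactly $j$ of the fields $f_a$.

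**Proposition 3.4 (Lie brackets).** *Under* (H1) *and* (H2),

$$\rho+1\ \ge\ \sum_j\operatorname{rank}B_j\ \ge\ n+1.$$

*The first inequality is an equality for exact sampling. The second is an equality if and only if the sum of the $B_j$ is direct and is a lattice. If $\rho<\infty$, all sufficiently long brackets vanish along every relaxed trajectory.*

Thus, apart from exceptional horizons, no analytic one-step scheme satisfies the usual AMP unless the brackets generate a graded lattice. If they do, exact sampling satisfies it. The next two results have no exceptional horizons.

**Theorem 3.5 (the AMP forces zero entropy).** *Assume* (H1)–(H3). *If the AMP holds at a horizon $T$ with some multiplier system, then $\log\#R_N=o(N)$.*

**Theorem 3.6 (linear systems).** *Consider the Euler scheme for $\dot x=Ax+\beta(u)$ with $U$ finite and any $T>0$. Suppose that the vectors*

$$(TA)^j(\beta(a)-\beta(b)),\qquad j\ge0,\quad a,b\in U,\tag{3.2}$$

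*span $\mathbb R^n$. If $A$ is not nilpotent, the AMP fails with every multiplier system. If $A$ is nilpotent, the least dimension of a multiplier system with which the AMP holds is the dimension over $\mathbb Q$ of the rational span of* (3.2), *and the logarithmic AMP holds in that dimension. The usual AMP holds if and only if $A$ is nilpotent and the vectors* (3.2) *generate a lattice.*

**Remark 3.7.** We do not assume the properness of optimal controls required in [12, 15]. Without it, (3.1) can fail at individual mesh points even under inequality constraints alone [14]. If the shortest run of equal letters in $\bar u_N$ is much longer than $\log N$, the logarithmic AMP gives (3.1) at *every* mesh point for large $N$. Indeed, one violation would produce, by continuity, more than $O(\log N)$ violations with $\varepsilon/2$.

We do not know whether $O(\log N)$ can be replaced by $O(1)$. For nonlinear systems at exceptional horizons we have only the sufficient condition of Theorem 3.2 and the necessary condition of Theorem 3.5.

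## 4. Proof of the approximate maximum principle

Needle variations meet an equality constraint only up to an error of order $h$. To remove the error we use words that agree to high order. Their construction goes back to Prouhet, and to the semigroup identities of Mal'cev and of Neumann and Taylor [16].

**Lemma 4.1 (patterns).** *For every $\gamma\in F_j\cap F^0$ there are words $P,P'$ of equal length, without inverse letters, such that $P'P^{-1}\in\gamma F_{j+1}$.*

*Proof.* The classes obtained in this way form a subgroup, since pairs can be interchanged and concatenated. For $j=1$ it contains all $ba^{-1}$. If $\gamma=P'P^{-1}\in F_j$, then

$$(P'QP)(PQP')^{-1}=[\gamma,PQ].$$

Take $Q$ empty, and then $Q$ equal to a letter $c$. Bilinearity of commutators modulo $F_{j+2}$ yields the class of $[\gamma,c]$. These classes generate $F_{j+1}/F_{j+2}$; for $j=1$ use $[X_b-X_a,X_a]=[X_b,X_a]$. □

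We call $(P,P')$ a *pattern* of order $j$. Next we isolate the structure needed for exact correction. An *arithmetic model* consists of

* a multiplier system $Z$ with an analytic scheme, whose terminal states are denoted by $z(w)$;
* subspaces $\mathbb R^m=E_1\supset\dots\supset E_{s+1}=\{0\}$;
* subgroups $\Sigma_N\subset F^0$.

For words of length $N$, write $w\sim_jw'$ if $w'w^{-1}\in\Sigma_NF_j$. We require the following for large $N$.

* **(M1)** If $w\sim_jw'$, then $z(w')-z(w)\in E_j$. If $w\sim_{s+1}w'$, then $x(w)=x(w')$.
* **(M2)** For each $j\le s$ and $C>0$ there is a finite set $\mathcal C\subset F_j\cap F^0$, independent of $N$, such that $w\sim_jw'$ and $|z(w')-z(w)|\le Ch^j$ imply $w'w^{-1}\in\Sigma_N\,\mathcal C\,F_{j+1}$.
* **(M3)** Along a nonsingular control, for each $j<s$ and $0\ne\xi\in E_{j+1}$, the function $\langle\xi,J(t)Z_X(z(t))\rangle$ is nonconstant for the class $X$ of some element of $F_j\cap F^0$.

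Let $\bar u_N$ be a sequence of words. After passing to a subsequence, $\bar u_N\to\bar\alpha$ and the ratio

$$\frac{\#\{k:\ t_k\in I,\ \bar u_{N,k}=a\}}{\log N}$$

converges in $[0,\infty]$ for every $a$ and every open interval $I$ with rational ends. Let $S$ be the set of pairs $(t,a)$ for which the limit is infinite whenever $I\ni t$. For $(t,a)\in S$ and any constant $C$, we can choose $C\log N$ positions carrying the letter $a$ whose times all tend to $t$.

**Lemma 4.2 (exact correction).** *In an arithmetic model, suppose that the needle vectors $v(t,a,b)$ of $Z$ along $\bar\alpha$, with $(t,a)\in S$ and $b\in U$, generate $\mathbb R^m$ as a convex cone. Then there is a constant $C$ with the following property. If $w_N$ differs from $\bar u_N$ in $O(\log N)$ positions and*

$$|z(w_N)-z(\bar u_N)|\le h\log N,$$

*then for large $N$ a change of at most $C\log N$ letters of $w_N$ gives a word $w_N'$ with $x(w_N')=x(\bar u_N)$.*

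*Proof.* All words below differ from $\bar u_N$ in $O(\log N)$ positions, so the terms $o(1)$ are uniform over them. The *error* of the current word $w$ is $e=z(\bar u_N)-z(w)$. We repeatedly use the following fact, obtained by expanding $|e-d|^2$:

$$|d|\le B\kappa,\quad \langle e,d\rangle\ge c\kappa|e|,\quad |e|\ge \frac{B^2\kappa}{c}\quad\Longrightarrow\quad|e-d|\le|e|-\frac{c\kappa}2.\tag{4.1}$$

*Step 1: replacements and swaps.* Let $(P,P')$ be a pattern of order $j$ and class $X$. Replacing an occurrence of $P$ at position $k$ by $P'$ multiplies $w$ on the left by a conjugate of $P'P^{-1}$. By (2.2) it changes $z(w)$ by

$$h^jY_k+O(h^{j+1}),\qquad Y_k=J_kZ_X(z_k),$$

where $J_k$ is the discrete transition matrix. Taylor expansion of one step gives

$$Y_{k+1}-Y_k=h\,\theta_X(t_k,w_k)+o(h),\qquad \theta_X(t,a)=J(t)[Z_a,Z_X](\bar z(t)).$$

Suppose that $w$ contains $P'$ at position $k$ and $P$ at position $k+L$. Exchanging them is a *swap of span $L$*. It preserves the $\sim_{j+1}$ class of $w$, and it changes $z(w)$ by

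$$h^{j+1}L\Big(\frac1L\sum_{i=k}^{k+L-1}\theta_X(t_i,w_i)+O(1/L)+o(1)\Big).\tag{4.2}$$

The interaction of the two replacements is $O(h^{j+1})$ and is included in the remainder.

*Step 2: good windows.* For each $j<s$ fix patterns for a finite symmetric generating set of the balanced classes of degree $j$. The derivative of $J(t)Z_X(\bar z(t))$ is $\sum_a\bar\alpha_a(t)\theta_X(t,a)$. By (M3) and compactness there is $c>0$ such that every unit vector $\xi\in E_{j+1}$ admits a generator $X$ and an interval $I\subset(0,T)$ with

$$\int_I\Big\langle\xi,\sum_a\bar\alpha_a(t)\theta_X(t,a)\Big\rangle dt\ge8cT.$$

Choose a finite set $\Xi_j$ of unit vectors of $E_{j+1}$ such that every unit vector $e'\in E_{j+1}$ has some $\xi\in\Xi_j$ with $|\xi-e'|\max|\theta_X|\le c$.

Call a window $[k,k+L)$ *good for $\xi$* if the average of $\langle\xi,\theta_X\rangle$ over it, along the initial word $w_N$, is at least $3c$. The sum of these averages over all windows inside $I$, multiplied by $h$, equals the integral above up to $O(Lh)+o(1)$. The averages are bounded. Hence there is $\sigma>0$ such that, for large $N$, every $\xi\in\Xi_j$ has at least $\sigma N$ good windows of each length $L\le\sigma N$.

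Choose $L_0$ larger than the lengths of these patterns, and so large that for $L\ge L_0$ the term $O(1/L)$ in (4.2), together with the effect of writing the patterns into the window, is at most $c/2$. Let $e\in E_{j+1}$, and take a window that is good for the vector of $\Xi_j$ nearest to $e/|e|$. A swap in it satisfies the first two hypotheses of (4.1), with $\kappa=h^{j+1}L$ and a fixed $B$, provided only $o(L)$ other letters of the window have been changed.

By the cone assumption we can also fix finitely many triples $(t_i,a_i,b_i)$, with $(t_i,a_i)\in S$, whose needle vectors generate $\mathbb R^m$ as a convex cone. After decreasing $c$ and increasing $B$ in (4.1), one of the corresponding needles always satisfies its first two hypotheses with $\kappa=h$. Put $R=B^2/c$.

*Step 3: the procedure.* Assume for now that the required letters and patterns are present. First apply needles until $|e|\le Rh$.

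At the start of stage $j=1,\dots,s$ we have

$$w\sim_j\bar u_N,\qquad |e|\le RL_0h^j.$$

Let $\mathcal C_j$ be the finite set given by (M2) for this bound. One replacement, with a pattern for a suitable element of $\mathcal C_j$, achieves $w\sim_{j+1}\bar u_N$ and leaves $|e|=O(h^j)$. If $j=s$, we are done by (M1).

Otherwise $e\in E_{j+1}$. Go through the spans $L=2^iL_0\le\sigma N$ in decreasing order, and for each apply swaps until $|e|\le Rh^{j+1}L$. Swaps keep $e$ in $E_{j+1}$. When a span is started, $|e|$ is at most a constant times $h^{j+1}L$. So by (4.1) each span needs at most $Q$ swaps, with $Q$ independent of $N$ and $L$. At the end $|e|\le RL_0h^{j+1}$, as required for the next stage.

*Step 4: preparing the word.* The procedure needs one occurrence of $P$ for each element of each $\mathcal C_j$. It also needs $Q$ good windows, with their two patterns written in, for each $j$, each $\xi\in\Xi_j$ and each span. Writing all of these in advance changes at most $C_1\log N$ letters. The error afterwards is at most $C_2h\log N$, so at most $C_3\log N$ needles are used. These constants do not depend on $w_N$.

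For each triple $(t_i,a_i,b_i)$ reserve $C_3\log N$ positions of $w_N$ carrying $a_i$, with times tending to $t_i$, all distinct. Then place the single patterns and the good windows one at a time. Keep their endpoints at distance at least $\sqrt N$ from $0$, from $N$, from the reserved positions and from all previously chosen endpoints. Each choice excludes only $O(\sqrt N\log N)$ of at least $\sigma N$ candidates, so this is possible.

A window with $L\le\sqrt N/2$ is then affected only by its own patterns. In a longer window only $O(\log N)=o(L)$ letters ever change. Thus Step 2 applies throughout the procedure, and at most $(C_1+C_3)\log N$ letters are changed in total. □

**Lemma 4.3 (multipliers).** *The logarithmic AMP holds with the multiplier system of any arithmetic model.*

*Proof.* Let $\bar u_N$ be optimal, and choose $\bar\alpha$ and $S$ as above. Let $(v^z,v^y)$ be the components of the needle vectors of the combined system in $(x,y,z)$. Let $\mathcal K$ be the convex cone generated by $(v^z,v^y)(t,a,b)$ with $(t,a)\in S$ and $b\in U$.

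For a terminal adjoint vector $(0,q,\mu)$, the discrete Hamiltonians converge uniformly to a continuous function $H(t,a)$ satisfying

$$H(t,b)-H(t,a)=\langle\mu,v^z(t,a,b)\rangle+\langle q,v^y(t,a,b)\rangle.\tag{4.3}$$

It suffices to find admissible multipliers for which (4.3) is nonpositive whenever $(t,a)\in S$. Indeed, the compact set where $\max_bH(t,b)-H(t,a)\ge\varepsilon/2$ is then disjoint from $S$. It is therefore covered by finitely many sets $I\times\{a\}$, each visited $O(\log N)$ times.

If the projection of $\mathcal K$ to $\mathbb R^m$ is not onto, separation gives $\mu\ne0$, and we take $\lambda=0$. Suppose it is onto. Let $\mathcal I=\{0\}\cup\{i\ge1:\varphi_i(\bar y)=0\}$ and $\psi=\max_{i\in\mathcal I}\varphi_i^\circ(\bar y;\cdot)$. We claim that

$$\psi(\eta)\ge0\quad\text{whenever }(0,\eta)\in\mathcal K.\tag{4.4}$$

Otherwise $\psi(\eta)<0$ for some $(0,\eta)=\sum_ic_i(v^z,v^y)(t_i,a_i,b_i)$ with $c_i\ge0$ and $(t_i,a_i)\in S$. Fix a large $\Theta$. Change $\lfloor c_i\Theta\log N\rfloor$ letters $a_i$ to $b_i$, at distinct positions with times tending to $t_i$. By (2.1), $(z,y)$ changes by $\Theta h\log N\,((0,\eta)+o(1))$.

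Lemma 4.2 restores the constraint on $x$ exactly, by at most $C\log N$ further changes with $C$ independent of $\Theta$. The total change of $y$ is

$$\Theta h\log N\,\big(\eta+O(1/\Theta)+o(1)\big).$$

For large $\Theta$ and then large $N$, this strictly decreases every $\varphi_i$ with $i\in\mathcal I$ and preserves the remaining constraints. This contradicts optimality and proves (4.4).

The convex set $\{(v,r):(v,\eta)\in\mathcal K,\ r>\psi(\eta)\text{ for some }\eta\}$ therefore misses the origin. Separation gives $(\lambda,\mu)\ne0$ with $\lambda\ge0$ and $\lambda\psi(\eta)\ge\langle\mu,v\rangle$ on $\mathcal K$. The function $\psi$ is the support function of the compact convex set $\operatorname{co}\bigcup_{i\in\mathcal I}\partial\varphi_i(\bar y)$. By the minimax theorem, one element $\xi$ of this set satisfies $\lambda\langle\xi,\eta\rangle\ge\langle\mu,v\rangle$ on all of $\mathcal K$. Write $\lambda\xi=\sum_{i\in\mathcal I}\lambda_i\xi_i$ with $\lambda_i\ge0$ and $\sum\lambda_i=\lambda$, and put $q=-\lambda\xi$. □

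**Construction of the hull.** Fix any $s\ge1$ and put $\rho_s=\sum_{j\le s}\operatorname{rank}D_j$. Let $\mathfrak k\subset\mathfrak g$ be the subalgebra associated with the image of $\Lambda_s$ in $\Gamma$. The series $F\supset\Lambda_0\supset\dots\supset\Lambda_s$ has quotients $\mathbb Z,D_1,\dots,D_s$, so $\mathfrak k$ has codimension $1+\rho_s$. Let

$$\mathfrak k_0=\bigoplus_j\operatorname{pr}_{V_j}(\mathfrak k\cap\mathfrak g_j).$$

This is a rational graded subalgebra of the same dimension. By Mal'cev theory,

$$\text{each rational }X\in\mathfrak k_0\cap V_j\text{ has a positive multiple that is the class of an element of }\Lambda_s\cap F_j.\tag{4.5}$$

Choose a rational graded complement $W$ of $\mathfrak k_0$, and a rational linear bijection $\iota:\mathfrak k_0\to\mathfrak k$ with $\iota X\in X+\mathfrak g_{j+1}$ for $X\in \mathfrak k_0\cap V_j$. The map $\iota_h=\delta_h\iota\delta_h^{-1}$ is polynomial in $h$, and $\iota_0$ is the inclusion. Consider

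$$(X,z)\in\mathfrak k_0\times W\ \longmapsto\ \log\big(\exp(\iota_hX)\exp z\big).$$

By the Baker–Campbell–Hausdorff formula, its component in $V_j$ is $X_j+z_j$ plus a polynomial in $h$ and the components of lower degree. It therefore has a polynomial inverse of the same triangular form. Let $\zeta_h:G\to W$ be the $z$-part of the inverse. Its fibres are the cosets $\exp(\iota_h\mathfrak k_0)\gamma$, so it defines a transitive right action of $G$ on $W$.

Let $Z_X$, $X\in\mathfrak g$, be the generators of this action for $h=0$. The *hull of order $s$* is the system with fields $Z_a=Z_{X_a}$, started at $0$. Time is the linear functional equal to $1$ on each $X_a$ and to $0$ on $\mathfrak g_2$; it vanishes on $\mathfrak k$ and $\mathfrak k_0$. Let $E_1$ be its kernel in $W$, and let $E_j=W\cap\mathfrak g_j$ for $j\ge2$. The hull is a polynomial multiplier system of dimension $\rho_s$. By triangularity,

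$$\{Z_X(z):X\in\mathfrak g_j\}=E_j\qquad(j\ge2,\ z\in W).\tag{4.6}$$

We give the hull the scheme $z\mapsto\zeta_h(\exp z\,\exp hX_a)=z+hZ_a(z)+O(h^2)$. Identifying a word with its image in $\Gamma$, we have

$$z(w)=\zeta_h(\delta_hw)=\delta_h\zeta_1(w).\tag{4.7}$$

In particular, $w'w^{-1}\in\Lambda_s$ implies $z(w')=z(w)$.

For an adjoint arc $r(t)=J(t)^\top r(T)$ of the hull, put $\ell_t(X)=\langle r(t),Z_X(z(t))\rangle$. Then

$$\frac d{dt}\ell_t(X)=\sum_a\alpha_a(t)\,\ell_t([X_a,X]),\tag{4.8}$$

and $r(T)\mapsto\ell_0$ is a bijection onto the annihilator $\mathfrak k_0^\perp$.

**Lemma 4.4 (the hull is an arithmetic model).** *If $D_j=0$ for all $j>s$, the hull of order $s$, with $\Sigma_N=\Lambda_s$, satisfies* (M1)–(M3).

*Proof.* The first part of (M1) follows from (4.7) and triangularity. If $w\sim_{s+1}w'$, then $w'w^{-1}\in\Lambda_s=\bigcap_j\Lambda_j$. The two terminal states of $x$ then have the same Taylor series in the step, so they agree on $[0,T/N]$. This proves (M1).

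Let $w'w^{-1}\in\Lambda_s\gamma$, where $\gamma\in F_j$ has class $X$. By (4.7), the degree $j$ component of $z(w')-z(w)$ is $h^j\operatorname{pr}_WX$. The projection is rational, so a bound $Ch^j$ leaves finitely many values of $\operatorname{pr}_WX$. By (4.5), the classes of $\Lambda_s\cap F_j$ have finite index among the integer elements of $\mathfrak k_0\cap V_j$. Hence $X$ has finitely many possible values modulo these classes. This proves (M2).

For (M3), let $V_j^0$ be the span of the balanced classes of degree $j$, so that $V_j^0=V_j$ for $j\ge2$. Take $r(T)=\xi\in E_{j+1}$ and suppose that $\ell_t$ is constant on $V_j^0$.

Let $\nu_0$ equal $\ell_0$ on $V_j$ and vanish on the other layers. Since $\mathfrak k_0$ is graded, $\nu_0\in\mathfrak k_0^\perp$. The corresponding solution $\nu_t$ of (4.8) vanishes on $\mathfrak g_{j+1}$ and is constant on $V_j$. Hence $\ell_t-\nu_t$ vanishes on $V_j^0$. If $j\ge2$, it is constant on $V_{j-1}$ by (4.8), and we repeat the subtraction.

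We end with a solution that vanishes on $V_1^0$ for all $t$ and agrees with $\ell_t$ on $\mathfrak g_{j+1}$. Its terminal covector annihilates all needle vectors, and hence $E_1$. By (4.6) it agrees with $\xi$ on $E_{j+1}$. Thus $\xi=0$. □

**Proof of Proposition 3.4.** We have $\operatorname{rank}B_1=\operatorname{rank}D_1+1$, and $B_j\subset D_j$ for $j\ge2$ by (2.2). This gives the first inequality. The $B_j$ together span $\mathbb R^{1+n}$, which gives the second inequality and its case of equality.

For exact sampling, $\Phi_\gamma$ is formally the time-one flow of a field $\sum_jh^jf_{X_j}$, where $X_j$ is a rational Lie polynomial of degree $j$. The first nonzero coefficient of $d_\gamma$ is the first nonzero vector $f_{X_j}(o)$. Hence $D_j\subset\mathbb QB_j$, and the first inequality is an equality.

Finally, if $D_j=0$ for $j>s$, every bracket $Y$ of length greater than $s$ vanishes at $o$. The pullback of $Y$ along the flow of $f_a$ has derivatives $\operatorname{ad}_{f_a}^iY(o)=0$. By analyticity, $Y$ vanishes along this flow. Iteration gives the claim for piecewise constant controls, and density gives it for relaxed controls. □

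**Completing the proof of Theorem 3.2.** The first assertion follows from Lemmas 4.3 and 4.4.

Let $\rho=n$. The evaluation $X\mapsto f_X(o)$ maps $\mathfrak g$ onto $\mathbb R^{1+n}$, and it vanishes on $\mathfrak k_0$ by (2.2) and (4.5). Comparing dimensions, its kernel is $\mathfrak k_0$.

Let $\tilde r$ be an adjoint arc of the system $f$. Since brackets of length greater than $s$ vanish along trajectories, the functionals $X\mapsto\langle\tilde r(t),f_X\rangle$ also solve (4.8). Their initial values fill $\mathfrak k_0^\perp$. Matching initial values gives a linear bijection between adjoint arcs of the hull and of $f$. It preserves the Hamiltonian and the covector $dt$. It therefore converts the multipliers of Lemma 4.3 into nontrivial multipliers for $Z=f$ with the same function (4.3). □

## 5. Proofs of the converse statements

For a continuous function $H(t,a)$ put

$$\operatorname{Gap}(\alpha,H)=\int_0^T\Big(\max_bH(t,b)-\sum_a\alpha_a(t)H(t,a)\Big)dt.$$

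This is nonnegative, sublinear in $H$, and jointly continuous for weak* convergence of $\alpha$ and uniform convergence of $H$. If the AMP holds, every limit of optimal controls has zero gap for the limiting Hamiltonian of some admissible multipliers. For a multiplier system $Z$, let $H^Z_{\alpha,\mu}$ be its Hamiltonian along $\alpha$ with terminal adjoint vector $\mu$.

Given a relaxed control $\bar\alpha$, we use the penalty

$$\Pi(\alpha)=\int_0^T\Big|\int_0^t(\alpha-\bar\alpha)\,d\tau\Big|^2dt.$$

It is a terminal cost for the auxiliary states $\dot y_a=\mathbf 1_{\{u=a\}}$ and one further integrator. Its square root is the distance to $\bar\alpha$ in a metric for the weak* topology.

**Lemma 5.1 (hidden constraints need multipliers).** *Let $Z'$ be a multiplier system of dimension $m'$ with an analytic scheme. Suppose that, for large $N$, $x(w)=x(w')$ implies $z'(w)=z'(w')$. Then the AMP fails with every multiplier system $Z$ of dimension $m<m'$.*

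*Proof.* Apply Krener's theorem on two successive intervals to obtain a control $\alpha^*$ with positive weights that is nonsingular for both systems. Modulo functions of $t$ alone, the Hamiltonians $H^Z_{\alpha^*,\mu}$ form a space of dimension $m$, and the $H^{Z'}_{\alpha^*,c}$ form a space of dimension $m'$. Choose $c$ whose Hamiltonian lies outside the first space.

For a control with positive weights, zero gap means that $H$ does not depend on $a$. Hence

$$\operatorname{Gap}\big(\alpha,\ H^Z_{\alpha,\mu}-\lambda_0H^{Z'}_{\alpha,c}\big)>0\qquad\text{for all }(\lambda_0,\mu)\ne0\tag{5.1}$$

at $\alpha=\alpha^*$. By compactness of the unit sphere, (5.1) holds in a neighbourhood of $\alpha^*$. Choose a piecewise constant ordinary control $\bar\alpha$ there, and words $w_N\to\bar\alpha$.

Take the targets $x_N^*=x(w_N)$, no inequality constraints, and the cost $\langle c,z'(T)\rangle+\Pi$, with $z'$ included in $y$. By hypothesis, all limits of feasible controls give the first term the same value. Hence the optimal controls converge to $\bar\alpha$.

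At $\bar\alpha$ the penalty contributes nothing to the control-dependent part of the limiting Hamiltonian. Also $p^x=0$, because the cost does not involve $x$. The AMP would thus contradict (5.1). □

**Proof of Theorem 3.3.** At a nonexceptional horizon, $x(w)=x(w')$ implies $d_{w'w^{-1}}\equiv0$. Then $w'w^{-1}\in\Lambda_s$ for every $s$. By (4.7), the hull of every order satisfies the hypothesis of Lemma 5.1. Given $m<\rho$, choose $s$ with $\rho_s>m$ to obtain assertion 1.

Assertion 2 follows from assertion 1, Theorem 3.2 and the inequality $\rho\ge n$. The first equivalence in assertion 3 follows in the same way.

If $\rho<\infty$, then $x(w)$ depends only on the image of $w$ in the nilpotent group $\Gamma$, which has polynomial growth. Conversely, by Krener's theorem, ordinary controls with a bounded number of switchings steer the hull of order $s$ to every point of an open subset of $\mathbb R^{\rho_s}$ at time $T$. Rounding the switching times shows that the points $z(w)$ are $O(h)$-dense in this set. Thus $\#R_N\ge c_sN^{\rho_s}$ for every $s$ and large $N$, and polynomial growth forces $\rho<\infty$. □

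**Proof of Theorem 3.5.** Suppose that the AMP holds with $Z$ and that $\limsup N^{-1}\log\#R_N>3c>0$. We construct a cost for which the AMP leaves fewer optimal controls than there are targets.

Choose $\eta\in(0,1)$ with $\eta\log\#U<c$. The number of states reached in $\lfloor(1-\eta)N\rfloor$ steps has upper exponential rate greater than $2c$. By compactness there is a control $\bar\alpha$ on $[0,(1-\eta)T]$ such that the words in each of its neighbourhoods reach distinct states at upper exponential rate at least $2c$.

Continue $\bar\alpha$ to $[0,T]$ with positive weights, so that the needle vectors of $Z$ from the last interval span $\mathbb R^m$. Then the gap at $\bar\alpha$ is positive for every $\mu\ne0$, and there is $\delta>0$ such that

$$\operatorname{Gap}(\alpha,H^Z_{\alpha,\mu})\ge\delta|\mu|\qquad\text{whenever }\Pi(\alpha)\le\delta.\tag{5.2}$$

Put $K=(2T+1)/\delta$ and $R_N'=\{x(w):K\Pi(w)\le1\}$. For small $h$ each step is injective on a ball containing all trajectories. Appending a common tail to the words above therefore shows that $\#R_N'\ge e^{cN}$ for infinitely many $N$.

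Fix an injection $\nu:U\to[0,1]$ and consider the cost

$$\int_0^T\nu(u(t))\sin(\omega t)\,dt+K\Pi,$$

where $\omega\ge1$ will be large. Let $\mathcal A$ be the compact set of all limits, as $N\to\infty$, of optimal controls with targets in $R_N'$.

Every $\alpha\in\mathcal A$ satisfies $K\Pi(\alpha)\le2T+1$, so (5.2) applies. The AMP and sublinearity of the gap give $\delta|\mu|\le C\lambda_0$, with $C$ independent of $\omega$ and $\alpha$. We may therefore take $\lambda_0=1$. For $a\ne b$,

$$H(t,a)-H(t,b)=\psi_{ab}(t)-(\nu(a)-\nu(b))\sin\omega t,$$

where $\psi_{ab}$ has a Lipschitz constant independent of $\omega$ and $\alpha$. At almost every zero of this difference its derivative vanishes, which requires $|\cos\omega t|\le C'/\omega$. So $\alpha$ coincides with an ordinary control $u$ outside a set of measure at most $C''/\omega$.

The condition $\int_0^T(1-\alpha'_{u(t)}(t))\,dt<2C''/\omega$ defines a weak* neighbourhood of $\alpha$. Any two words in it differ in $O(N/\omega)$ positions. For sufficiently large $\omega$ it therefore contains at most $e^{cN/2}$ words of length $N$.

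Finitely many such neighbourhoods cover $\mathcal A$, and for large $N$ they contain all the optimal controls in question. Distinct targets have distinct controls, so $\#R_N'=O(e^{cN/2})$. This is a contradiction. □

## 6. Linear systems and examples

**Proof of Theorem 3.6.** Rescale time so that $T=1$ and $h=1/N$.

Suppose that $A$ has an eigenvalue $\kappa\ne0$, with a complex left eigenvector $r$. Since the vectors (3.2) span $\mathbb R^n$, we have $r(\beta(a)-\beta(b))\ne0$ for some $a,b$. If two different words in $a,b$ have the same terminal state, then $1+\kappa/N$ is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. Then $\kappa/N$ is an algebraic integer. This is impossible for large $N$, because its norm would be a nonzero integer tending to zero. Hence $\#R_N\ge2^N$, and Theorem 3.5 applies.

Now let $A^s=0$. Let $\mathcal V$ be the rational span of (3.2), and let $m=\dim_{\mathbb Q}\mathcal V$. Fix a letter $a_0$. In a basis of $\mathcal V$ over $\mathbb Q$, the map $A|_{\mathcal V}$ and the vectors $\beta(a)-\beta(a_0)$ become a rational matrix $\hat A$ and rational vectors $\hat\beta(a)$. They define a multiplier system

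$$\dot z=\hat Az+\hat\beta(u),\qquad z(0)=0\in\mathbb R^m.$$

Its Euler states lie in $\mathbb Q^m\cong\mathcal V$, and the inclusion $\mathcal V\subset\mathbb R^n$ sends $z(w')-z(w)$ to $x(w')-x(w)$. Thus $z(w)=z(w')$ if and only if $x(w)=x(w')$. By Lemma 5.1 no dimension below $m$ suffices.

We show that this system is an arithmetic model. Let $\Delta$ be the group generated by the $\hat\beta(a)$, and put $E_j=\hat A^{j-1}\mathbb R^m$. Balanced elements of $F$ act by translations. Let $\vartheta:F^0\to\mathbb R^m$ be the resulting homomorphism, and put $\Sigma_N=\ker\vartheta$. Conjugation by a letter multiplies $\vartheta$ by $(I+h\hat A)^{\pm1}$. Consequently

$$z(w')-z(w)=(I+h\hat A)^N\vartheta(w'w^{-1}),\qquad \vartheta(F_j\cap F^0)=\sum_{i\ge j}h^i\hat A^{i-1}\Delta.$$

This gives (M1).

Under the hypothesis of (M2), $\vartheta(w'w^{-1})\in h^jv+\vartheta(F_{j+1})$, where $v\in\hat A^{j-1}\Delta$ is bounded modulo $E_{j+1}$. The group $\Delta'=\sum_{i\ge j}\hat A^i\Delta$ is a rational lattice in $E_{j+1}$. Hence $v$ has finitely many possible values modulo $\Delta'$. Since $1/h$ is an integer, $h^j\Delta'\subset\vartheta(F_{j+1})$, so $v$ may be taken from a fixed finite set. Each vector $h^jv$ is realized modulo $\vartheta(F_{j+1})$ by an element of $F_j\cap F^0$ independent of $N$, namely a product of iterated commutators of elements $ba^{-1}$ with letters. This proves (M2).

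If $\langle\xi,e^{(1-t)\hat A}\hat A^{j-1}v\rangle$ is constant for all $v\in\Delta$, differentiation shows that $\xi\perp E_{j+1}$. This proves (M3), and Lemma 4.3 gives the logarithmic AMP.

Finally, $m\ge n$, with equality exactly when (3.2) generates a lattice. In that case the two systems have the same needle vectors up to a linear change of coordinates, so the usual AMP holds. □

**Example 6.1 (conjugate multipliers).** In [15, Example 5.1] one minimizes $\int_0^1u\,dt$ subject to $\int_0^1v\,dt=0$, where

$$(u,v)\in\{(0,0),\ (-1,\sqrt2),\ (-1,-1)\}.$$

Here $n=1$, $D_1=\mathbb Z+\sqrt2\,\mathbb Z$ and $\rho=2$. In suitable coordinates the hull is $\dot z=(v,v')$, where $v'$ is the Galois conjugate of $v$. Take $\lambda_0=1$, $\mu_1+\mu_2=1$ and $\mu_2-\mu_1=1/\sqrt2$. Then $H=-u+\mu_1v+\mu_2v'$ vanishes on all of $U$. The control $(0,0)$, which violates the usual AMP, satisfies this maximum condition exactly.

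**Example 6.2 (nonlinear systems with the usual AMP).** Give $t$ weight one and $x_i$ a positive integer weight $n_i$. Let each $f_i(\cdot,u,\cdot)$ be a weighted homogeneous polynomial of degree $n_i-1$ with rational coefficients. Let $x_0=0$ and assume (H2). For the Euler scheme, the $i$th coordinate of $d_\gamma$ is a rational multiple of $h^{n_i}$. Hence $\rho\le n$, and the usual logarithmic AMP holds at every horizon. This covers the Brockett integrator and chained systems with rational control values, whenever (H2) holds.

**Example 6.3 (a constraint created by the scheme).** Let $\dot x_1=u_1$, $\dot x_2=u_2+2x_1u_1$, $x_0=0$ and $U=\{-1,0,1\}^2$. In the coordinates $(x_1,\,x_2-x_1^2)$ the velocity is $u$, so $\rho=2$ for exact sampling. An Euler step is, in these coordinates, the translation by $(hu_1,\ hu_2-h^2u_1^2)$. Thus $D_2$ has rank one and $\rho=3$. At every transcendental horizon the Euler scheme also fixes $\int u_1^2\,dt$, and the usual AMP fails.

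**Example 6.4 (exceptional horizons occur).** Let $\dot x_1=x_2+u_1$, $\dot x_2=u_2$ and $U=\{0,1\}^2$. The vectors (3.2) generate the same group as $(1,0)$, $(0,1)$ and $(T,0)$. By Theorem 3.6, the usual AMP holds for the Euler scheme if and only if $T$ is rational. So the countable set of horizons cannot be removed from Theorem 3.3.
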